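# Learning curves from a VC-formalism with a density of states

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the error shell estimate of Kowalczyk, Szymański, Bartlett and Williamson for hypothesis spaces of finite VC-dimension $d$. Every such learning task is shown to have a single probability measure on the interval of possible errors which controls the probability of failure at all sample sizes and all accuracies. As a result, the factor $m^d$ in the VC-bound can be replaced by $m^{d-1}$ for almost every accuracy, and the bound holds for all sample sizes simultaneously with no iterated logarithm. Two examples show that these conclusions are sharp. The second yields an exact integral test: in particular, a learning curve can stay above $(d\ln m-c\ln\ln m)/m$ if and only if $c>2$.

## 1 Introduction

The VC-theory treats each sample size $m$ separately and allows for the worst task at that size. The theory based on statistical physics [8] fixes the task and bounds the whole learning curve using one density of states, the number of hypotheses at each error level. Its rigorous form, however, rests on a union bound over finitely many hypotheses. We ask whether every task of finite VC-dimension has such a density.

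Kowalczyk, Szymański, Bartlett and Williamson [12] connected the two theories by means of error shells. In the notation recalled below, their Theorem 2 bounds the probability that some consistent hypothesis has error at least $\epsilon$:

$$\mu^m(Q_\epsilon^m)\le A_{\epsilon,k,\gamma}\sum_{j\ge\gamma k}^{k}\binom kj\binom{m+k}{j}^{-1}|H_\epsilon|_j^{m+k},\tag{1}$$

where $1/A_{\epsilon,k,\gamma}=\Pr(\mathrm{Bin}(k,\epsilon)>\gamma k)$ for $k>0$. For $k=0$ the constant is 1 and (1) is an identity, so its content lies in what it yields once the shells are estimated. For VC-dimension $d$ they derive the bound $2^{2-m\epsilon/2}(2em/d)^d$. Taking $\gamma$ close to 1 and $k\approx\epsilon m/(1-\epsilon)$ gives $O(m^{d+1/2}(1-\epsilon)^m)$ for fixed $d$ and $\epsilon$.

Other refinements of the double sample argument appear in [3, 11, 13, 15]. For instance, [13] bounds the error, with confidence $1-\delta$, by $(1+m/k)m^{-1}\ln(4\Pi_H(m+k)/\delta)$, where $\Pi_H$ is the growth function. For fixed $d$ and $\delta$ this gives $(d\ln m+d\ln\ln m+O(1))/m$. Localized bounds [5, 18] and rates for a fixed task [6] are known up to constant factors. A hypothesis reconstructed from $d$ sample points obeys the bound $\binom md(1-\epsilon)^{m-d}$ [4], but the best general compression schemes known to us have size $O(d^2\log^2d)$ [2], and they concern one learner only.

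We prove that all consistent learners obey this last bound multiplied by $8\int e^{-m|u-\epsilon|/(200d)}\kappa(du)$, where the probability measure $\kappa$ depends on neither $m$ nor $\epsilon$. The integral is at most 1, and for almost every $\epsilon$ it is $O(1/m)$. Since all sample sizes share one unit of mass, the $\ln\ln m$ term which a union bound over sample sizes produces (cf. [10]) disappears.

## 2 Overview of the formalism

We keep the notation of [12]. A *task* consists of a probability space $(X,\mu)$, a space $H$ of functions $X\to\{0,1\}$ and a target $t\in H$. Throughout, $d\ge1$ is an integer with $d_{VC}(H)\le d$, the points $x_1,x_2,\dots$ are independent with law $\mu$, and $C,C_1,\dots$ are absolute constants. As usual, the counts and suprema below are assumed measurable. This is automatic for countable $H$.

Put $\rho(g,h)=\mu(g\ne h)$, $\epsilon_h=\rho(h,t)$ and $H_\epsilon=\{h\in H;\ \epsilon_h\ge\epsilon\}$. A hypothesis is *$m$-consistent* if it agrees with $t$ on $x_1,\dots,x_m$. Let $Q_\epsilon^m$ be the event that $H_\epsilon$ contains an $m$-consistent hypothesis, and let $e_m$ be the supremum of $\epsilon_h$ over $m$-consistent $h$. The *learning curve* is $\epsilon_H^{av}(m)=E[e_m]$.

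The *error pattern* of $h$ on $n$ points is the vector $(|h(x_i)-t(x_i)|)_{i\le n}$. For $G\subset H$, the *shell size* $|G|_j^n$ is the expected number of patterns of members of $G$ with exactly $j$ ones. We write

$$N_G(n)=\sum_{j=0}^n|G|_j^n,\qquad v(n)=N_H(n)\Big/\binom nd .$$

Two classical facts hold for any $V\subset\{0,1\}^n$ of VC-dimension at most $d$, and hence for any set of patterns. First, $|V|\le\sum_{i\le d}\binom ni$ [17]. For $n\ge3d$ each term of this sum is at most half the next, so $v(n)\le2$. Second, the graph joining the members of $V$ that differ in one coordinate can be oriented with all out-degrees at most $d$ [7, 9]. We use this through deletion of a coordinate, as in [7].

**Lemma 1** *(i) If $V\subset\{0,1\}^n$ has VC-dimension at most $d$ and $d\le k\le n$, then its projection onto $k$ uniformly chosen coordinates has average size at least $|V|\binom kd/\binom nd$. In particular, $N_G(n)/\binom nd$ is nonincreasing for $n\ge d$.*

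*(ii) For $G\subset H$ and $m>d$, with $\sup\emptyset=0$,*

$$E\sup_{h\in G,\ m\text{-consistent}}(1-\epsilon_h)^{-(m-d)}\le\binom md\binom{m-1}{d}^{-1}N_G(m-1).\tag{2}$$

**Proof.** Orient the graph, and call coordinate $i$ *free* for $\xi\in V$ if no edge leaves $\xi$ in direction $i$. At most $d$ coordinates of $\xi$ are not free. Deletion of coordinate $i$ is injective on the vectors for which $i$ is free.

(i) The $n$ projections onto $n-1$ coordinates therefore have total size at least $(n-d)|V|$. Iterate, using $(n-d)/n=\binom{n-1}d/\binom nd$.

(ii) Let $Y(n)$ be the expected number of patterns of $G$ on $n$ points with fewer than $m$ zeros. Such a pattern has at least $n-d$ free coordinates, and a pattern with exactly $m$ zeros has at least $m-d$ free zeros. Deleting any of these leaves fewer than $m$ zeros. Hence, for $n\ge m$,

$$nY(n-1)\ge(n-d)Y(n)+(m-d)|G|_{n-m}^n .$$

Divide by $n\binom{n-1}d=(n-d)\binom nd$ and sum over $n=m+j$. Since $Y(m-1)=N_G(m-1)$,

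$$\sum_{j\ge0}\frac{m-d}{m+j-d}\binom{m+j}d^{-1}|G|_j^{m+j}\le\binom{m-1}d^{-1}N_G(m-1).\tag{3}$$

An $m$-consistent $h$ errs on each of $j$ further points with probability $\epsilon_h^j$. By symmetry, $|G|_j^{m+j}\ge\binom{m+j}jE\sup\epsilon_h^j$, with the supremum as in (2). This is the mechanism of (1) for $\gamma$ close to 1. Substitute it into (3) and use

$$\frac{m-d}{m+j-d}\cdot\frac{\binom{m+j}j}{\binom{m+j}d}=\frac{\binom{m-d+j-1}j}{\binom md},\qquad\sum_{j\ge0}\binom{m-d+j-1}ju^j=(1-u)^{-(m-d)}.\quad\Box$$

We can now state the central result.

**Theorem 2** *For every task and every integer $n_0\ge3d$ there is a probability measure $\kappa$ on $[0,1]$ such that, for all $m>n_0$ and all $0\le\epsilon<1$,*

$$\mu^m(Q_\epsilon^m)\le4v(n_0)\binom md(1-\epsilon)^{m-d}K_m(\epsilon),\qquad K_m(\epsilon)=\int e^{-m|u-\epsilon|/(200d)}\,\kappa(du).\tag{4}$$

*Here $4v(n_0)\le8$.*

The proof needs three more lemmas. A *cell* of $G$ on a sample is a nonempty set consisting of all members of $G$ with a given pattern. The argument of [7] shows that a proportion $O(d/(nr))$ of the cells have $\rho$-diameter above $r$. We need exponential decay.

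**Lemma 3** *For $G\subset H$, $n\ge3d$ and $r>0$, the expected number $W$ of cells of $G$ on $n$ points with diameter greater than $r$ is at most $6^d2^{-nr/16}N_G(n)$.*

**Proof.** Put $b=\lceil n/4\rceil$. We may assume $br\ge8$, since otherwise $6^d2^{-nr/16}>1$. Call a cell on $x_1,\dots,x_{n-b}$ *marked* if it contains two hypotheses at distance greater than $r$ which also agree on the next $b$ points. The patterns of the marked cells are the projections of the patterns counted by $W$. By Lemma 1.i and exchangeability, the expected number of marked cells is at least $W\binom{n-b}d/\binom nd$.

Fix $x_1,\dots,x_{n-b}$ and one of its cells. Let $p$ be the probability that the cell is marked, and $N$ its number of patterns on the $2b$ points $x_{n-b+1},\dots,x_{n+b}$. We apply the double sample argument [1]. By Chebyshev's inequality, two hypotheses at distance greater than $r$ differ on at least $br/2$ of the last $b$ points with probability at least $1/2$. Now swap corresponding points of the two halves independently at random. Two patterns with at least $br/2$ differences have all of them in the second half with probability at most $2^{-br/2}$. Thus

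$$p\le2E\min(1,N^22^{-br/2})\le2\cdot2^{-br/4}E[N].$$

The sum of $N$ over the cells is the number of patterns on all $n+b$ points. Using Lemma 1.i again,

$$W\le2\cdot2^{-nr/16}\frac{\binom nd}{\binom{n-b}d}N_G(n+b)\le2\cdot2^{-nr/16}\frac{\binom{n+b}d}{\binom{n-b}d}N_G(n).$$

Since $2b\le(n+3)/2\le n-d+1$, we have $n+b-i\le3(n-b-i)$ for $0\le i<d$. The last ratio is therefore at most $3^d$. $\Box$

For a continuous $f:[0,1]\to(0,\infty)$ define

$$S_n(f)=\binom nd^{-1}E\sum_{\mathcal C}\sup_{h\in\mathcal C}f(\epsilon_h),\qquad I_n(f)=\binom nd^{-1}E\sum_{\mathcal C}\inf_{h\in\mathcal C}f(\epsilon_h),$$

where $\mathcal C$ runs over the cells of $H$ on $n$ points. With $G_s=\{h\in H;\ f(\epsilon_h)>s\}$,

$$S_n(f)=\binom nd^{-1}\int_0^\infty N_{G_s}(n)\,ds.\tag{5}$$

Hence $S_n(f)$ is nonincreasing in $n$.

**Lemma 4** *If $n\ge3d$ and $\ln f$ has Lipschitz constant at most $n/(128d)$, then $S_n(f)\le4I_n(f)$.*

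**Proof.** Put $r=128d/n$. Since $|\epsilon_g-\epsilon_h|\le\rho(g,h)$, on a cell of diameter at most $(k+1)r$ the supremum is at most $e^{k+1}$ times the infimum. A cell whose infimum exceeds $s$ is also a cell of $G_s$. Apply Lemma 3 to $G_s$ and integrate over $s$. For $k\ge1$ this gives

$$\binom nd^{-1}E\sum_{\operatorname{diam}\mathcal C>kr}\ \inf_{h\in\mathcal C}f(\epsilon_h)\le6^d2^{-8dk}S_n(f)\le6\cdot256^{-k}S_n(f).$$

Grouping the cells by diameter,

$$S_n(f)\le eI_n(f)+6e\sum_{k\ge1}(e/256)^kS_n(f)\le eI_n(f)+\tfrac14S_n(f).\quad\Box$$

**Lemma 5** *There is a probability measure $\kappa$ on $[0,1]$ such that $I_n(f)\le v(n_0)\int f\,d\kappa$ for all $n\ge n_0$ and all continuous $f>0$.*

**Proof.** On each cell $\sup(f+g)\ge\inf f+\sup g$. So, for $n\le n'$,

$$S_n(f+g)\ge I_n(f)+S_n(g)\ge I_n(f)+S_{n'}(g).$$

By induction, whenever $n_0\le n_1\le\dots\le n_L$,

$$\sum_{l=1}^LI_{n_l}(f_l)\le S_{n_0}\Big(\sum_lf_l\Big)\le v(n_0)\max_u\sum_lf_l(u).$$

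Each $I_n$ is positively homogeneous. Therefore the convex hull of the functions $f/I_n(f)$, with $f>0$ and $n\ge n_0$, is disjoint from the open convex set $\mathcal O=\{F\in C[0,1];\ \max F<1/v(n_0)\}$.

The Hahn–Banach and Riesz theorems give a nonzero signed measure $\kappa$ and a number $a$ such that $\int F\,d\kappa<a$ on $\mathcal O$ and $\int F\,d\kappa\ge a$ on the hull. As $\mathcal O$ is closed under subtraction of nonnegative functions, $\kappa\ge0$. Normalize it to mass 1. The constant functions in $\mathcal O$ then show that $a\ge1/v(n_0)$. $\Box$

**Proof of Theorem 2.** Take $\kappa$ from Lemma 5 and $f(u)=e^{-m|u-\epsilon|/(200d)}$. Integrate (2) over the sets $G_s$. By (5),

$$E\sup_{h\ m\text{-consistent}}f(\epsilon_h)(1-\epsilon_h)^{-(m-d)}\le\binom mdS_{m-1}(f).$$

For $u\ge\epsilon$ we have $\big(\frac{1-u}{1-\epsilon}\big)^{m-d}\le e^{-(m-d)(u-\epsilon)}\le f(u)$. So on $Q_\epsilon^m$ the supremum is at least $(1-\epsilon)^{-(m-d)}$. Since $m/200\le(m-1)/128$, Lemmas 4 and 5 give $S_{m-1}(f)\le4v(n_0)K_m(\epsilon)$. Markov's inequality completes the proof. $\Box$

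From now on $n_0=3d$. Parts (i) and (iii) of the next result can be used without knowing $\kappa$.

**Corollary 6** *(i) Let $\eta>0$. For every $\epsilon\in(0,1)$ outside a set of Lebesgue measure at most $\eta$,*

$$\mu^m(Q_\epsilon^m)\le\frac{10^4}{\eta}\binom{m-1}{d-1}(1-\epsilon)^{m-d}\qquad\text{for all }m>3d.\tag{6}$$

*(ii) Let $\mathcal M$ be a set of integers greater than $3d$. Suppose that on $\mathcal M$ we have $0<\epsilon_m<1$, $m\epsilon_m\ge\frac d4\ln(m/d)$, and $\sqrt m\,\epsilon_m$ is nonincreasing. Then $\sum_{m\in\mathcal M}\epsilon_mK_m(\epsilon_m)\le C_1d$.*

*(iii) For $0<\delta<1$, with probability at least $1-\delta$,*

$$e_m\le\frac{d\ln(em/d)+\ln(C_2d/\delta)}{m-d}\qquad\text{for all }m>d\text{ simultaneously}.\tag{7}$$

*Moreover, $me_m-d\ln m\to-\infty$ almost surely.*

**Proof.** (i) Let $\kappa^*(\epsilon)=\sup_{r>0}\kappa([\epsilon-r,\epsilon+r])/(2r)$. The Hardy–Littlewood inequality [16, Theorem 7.4] says that $\{\kappa^*>3/\eta\}$ has Lebesgue measure at most $\eta$. With $L=m/(200d)$,

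$$K_m(\epsilon)=\int_0^\infty Le^{-Lr}\kappa([\epsilon-r,\epsilon+r])\,dr\le\frac{400d}{m}\kappa^*(\epsilon).$$

Insert this into (4) and use $\frac dm\binom md=\binom{m-1}{d-1}$.

(ii) It suffices to bound $\sum_m\epsilon_me^{-m|u-\epsilon_m|/(200d)}$ for each $u\in[0,1]$. If $|u-\epsilon_m|\ge\epsilon_m/2$, put $y=m\epsilon_m/(800d)$. The $m$-th term is then at most

$$\frac{800d}m\,ye^{-2y}\le\frac{800d}m\,e^{-y}\le\frac{800d}m\Big(\frac dm\Big)^{1/3200},$$

and these terms sum to $O(d)$.

The remaining indices have $2u/3<\epsilon_m<2u$. If $m_*$ is the least of them, all are at most $9m_*$. Any two of them, $m<m'$, satisfy

$$\epsilon_m-\epsilon_{m'}\ge\epsilon_m\big(1-\sqrt{m/m'}\big)\ge\frac{\epsilon_m}{2m'}\ge\frac u{27m_*}.$$

Their contribution is thus at most $4u\sum_{i\ge0}e^{-iu/(5400d)}=O(d)$.

(iii) For $a\ge1$ put $T_m=d\ln(em/d)+a$ and $\epsilon_m=T_m/(m-d)$. We have $\epsilon_m>1$ for $d<m\le3d$. For $m\ge3d$ we have $T_m\ge2d$, and differentiation shows that $\sqrt m\,\epsilon_m$ decreases. So (ii) applies to $\mathcal M=\{m>d;\ \epsilon_m<1\}$. As $\binom md(1-\epsilon_m)^{m-d}\le e^{-a}$, the variable

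$$\Sigma=\sum_{m\in\mathcal M}\epsilon_m\mathbf 1[Q_{\epsilon_m}^m]$$

has mean at most $8C_1de^{-a}$.

Suppose that $e_m>(T_m+2)/(m-d)$ for some $m>d$. Since $T_m\ge2$, every integer $0\le i\le1/\epsilon_m$ satisfies $i\le(m-d)/2$ and

$$\epsilon_{m-i}\le\frac{T_m}{(m-d)(1-1/T_m)}\le\frac{T_m+2}{m-d}<e_m\le e_{m-i}.$$

Each of these indices $m-i$ lies in $\mathcal M$ and contributes at least $\epsilon_m$ to $\Sigma$. Together they contribute at least 1. Markov's inequality now gives (7).

For an arbitrary real $a$ the same argument applies to all large $m$. Almost surely $\Sigma<\infty$, while a violation at $m$ contributes at least 1 through indices above $m/2$. So there are finitely many violations, and $\limsup(me_m-d\ln m)\le d\ln(e/d)+a+2$. Let $a\to-\infty$. $\Box$

## 3 Examples of learning curves

We now test these estimates on two families of tasks. The target is $t\equiv0$, and hypotheses are identified with sets.

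### 3.1 Thresholds with exceptions

Let $\mu$ be uniform on $[0,1]$, and let $H$ consist of the sets $[0,a)\setminus R$ with $0\le a\le1$ and $|R|\le d-1$. Among $d+1$ points the rightmost cannot be selected alone, so $d_{VC}(H)\le d$. The event $Q_\epsilon^m$ says that fewer than $d$ sample points fall in $[0,\epsilon)$. Hence

$$\mu^m(Q_\epsilon^m)=\sum_{i<d}\binom mi\epsilon^i(1-\epsilon)^{m-i}.$$

For every $0<\epsilon<1$ this has order $m^{d-1}(1-\epsilon)^m$, so the degree in (6) is optimal.

An exceptional set is needed already for $d=1$. Take $\emptyset$ and the sets $[0,\frac14-2^{-k})\cup J_k$ for $k\ge3$, where the $J_k\subset[\frac12,1]$ are disjoint intervals of length $2^{-k}$. No pair of points is shattered. Each of these nonempty sets has measure $1/4$, and the union of any two has larger measure. By Bonferroni's inequality, $\mu^m(Q_{1/4}^m)/(3/4)^m\to\infty$.

### 3.2 Nested trees

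For real $M\ge e^2$ and $i\ge0$ put $\tau_i=\min(M^{-1}\ln M,\,2^{-i}M^{-1/2})$. Then $\tau_0=M^{-1}\ln M$, and

$$\tau_i-\tau_{i+1}=M^{-1/2}\min\big(2^{-i-1},\,(M^{-1/2}\ln M-2^{-i-1})^+\big)$$

is nonincreasing in $M$.

The intervals $[k4^{-i},(k+1)4^{-i})\subset[0,1)$ are the *nodes* of level $i$ of a tree. We give each node $J$ a *stem*, an initial segment of $J$, starting from the root. The stems of the proper ancestors of $J$ cover a possibly empty initial segment of $J$. Extend this segment by $\tau_i-\tau_{i+1}$, or to all of $J$ if there is no room. The result is the stem of $J$. By induction, stems shrink as $M$ grows.

Let $A(J)$ be the union of the stems of $J$ and its ancestors. Let $\mathcal A_M$ consist of these sets and $\emptyset$.

**Lemma 7** *(i) Let $y<z$ and $M'\ge M$. If some member of $\mathcal A_{M'}$ contains both $y$ and $z$, then every member of $\mathcal A_M$ containing $z$ contains $y$.*

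*(ii) Let $\mu$ spread mass $p$ uniformly over a copy of $[0,1)$, and let $pm\le M$. Let $\ell$ be the supremum of the lengths of the members of $\mathcal A_M$ that miss $x_1,\dots,x_m$. Then $D=\ln M-M\ell$ satisfies $D\ge0$ and $E[D]\le C_3$.*

**Proof.** (i) The points $y$ and $z$ lie in the $M'$-stems of two nested nodes. Stems are initial segments, so the larger node $J$ contains $z$ and has $y$ in its $M'$-stem, hence in its $M$-stem. Now let $z$ lie in the $M$-stem of a node $J'$. If $J'\subset J$, then $y\in A(J')$. Otherwise $J\subset J'$, and $y$ lies in the stem of $J'$ because $y<z$.

(ii) All lengths are at most $\tau_0$, so $D\ge0$. We use the second moment method for percolation on trees (cf. [14]). Put $w_i=2^{-i-1}\sqrt M$ and fix $j\ge0$ with $w_j\ge1$.

The stems of levels at most $j$ cover length at most $\sum_{i\le j}4^i2^{-i-1}M^{-1/2}\le1/2$. Hence at least half of the nodes $J$ of level $j$ satisfy $J\not\subset A(J)$. Call these nodes *good*. For a good node no extension was cut short, so $A(J)$ has length $a=\tau_0-\tau_{j+1}\ge(\ln M-w_j)/M$.

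Consider two good nodes whose deepest common ancestor has level $i$, with $i=j$ if they coincide. Such pairs form a fraction at most $2\cdot4^{-i}$ of all ordered pairs of good nodes. Their sets overlap in length $c=\tau_0-\tau_{i+1}$. The probability that both sets miss the sample, divided by the product of the separate probabilities, is

$$\Big(\frac{1-2pa+pc}{(1-pa)^2}\Big)^m\le(1-pc)^{-m}.$$

If $c=0$ this is at most 1. If $c>0$, then $Mc=\ln M-w_i$, and it is at most $e^{Mc+Mc^2}\le eMe^{-w_i}$, because $c\le1/2$ and $Mc^2\le1$. Chebyshev's inequality for the number of good nodes whose set misses the sample gives

$$\Pr(D>w_j)\le8e\sum_{i\le j}w_i^2e^{-w_i}\le Ce^{-w_j/2}.$$

Since $D\le\ln M\le2w_0$, we get $E[D]\le2+\sum_{j:\,w_j\ge1}2w_j\Pr(D>w_j)\le C_3$. $\Box$

For a given $m\ge e^2d$, take $d$ copies of $[0,1)$, each of mass $1/d$, and let a hypothesis choose a member of $\mathcal A_{m/d}$ in each. Lemma 7.i shows that no two points of one copy are shattered, so $d_{VC}(H)\le d$. By Lemma 7.ii,

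$$m\,\epsilon_H^{av}(m)\ge d\ln(m/d)-C_3d,\tag{8}$$

and $me_m\ge d\ln(m/d)-2C_3d$ with probability at least $1/2$. For fixed $\delta<1/2$, the bound (7) is therefore optimal up to $O(d/m)$ even at a single sample size.

The task in (8) depends on $m$. The next theorem determines how close a fixed task can stay to this worst case.

**Theorem 8** *Let $d\ge1$ and let $g:[1,\infty)\to\mathbf R$ be nondecreasing. There is a task with $d_{VC}(H)\le d$ and*

$$\epsilon_H^{av}(m)\ge\frac{d\ln m-g(m)}m\qquad\text{for all large }m\tag{9}$$

*if and only if $\sum_m\frac{\ln m}m\,e^{-g(m)}<\infty$.*

**Proof.** *Necessity.* We have $K_m(\epsilon+y)\le e^{my/(200d)}K_m(\epsilon)$ for $y\ge0$. Integrating (4) therefore gives, for $m>3d$,

$$E(e_m-\epsilon)^+\le\frac{16}m\binom mde^{-(m-d)\epsilon}K_m(\epsilon).\tag{10}$$

Let $\mathcal M$ be the set of sufficiently large $m$ with $g(m)\le\frac12\ln m$. The series clearly converges outside $\mathcal M$. On $\mathcal M$ put $\epsilon_m=(d\ln m-g(m)-1)/m$, so that $m\epsilon_m\ge\max(2d,\frac d4\ln m)$. For $m<m'$ in $\mathcal M$,

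$$m'\epsilon_{m'}\le m\epsilon_m+d\ln(m'/m)\le m\epsilon_m\sqrt{m'/m}.$$

Thus Corollary 6.ii applies. By (9), the left side of (10) at $\epsilon=\epsilon_m$ is at least $1/m$. Hence $e^{-g(m)}\le16e^{d+1}K_m(\epsilon_m)$. Multiply by $\epsilon_m\ge(\ln m)/(4m)$ and sum.

*Sufficiency.* Replacing $g(x)$ by $\min(g(x),\frac12\ln x)$ preserves convergence, so assume $g(x)\le\frac12\ln x$. Put

$$m_l=e^{\sqrt l},\qquad p_l=\exp\big(d(C_3+\ln d+1)-g(m_{l-1})\big).$$

The substitution $x=e^{\sqrt y}$ in $\int e^{-g(x)}x^{-1}\ln x\,dx<\infty$ shows that $\sum_lp_l<\infty$. Also $p_lm_l\to\infty$. Choose $l_0$ such that $\sum_{l\ge l_0}p_l\le1/d$ and $p_lm_l\ge e^2$ for $l\ge l_0$.

Let $X$ consist of copies $X_1,\dots,X_{d-1}$ of $[0,1)$, each of mass $1/d$, copies $Z_l$ of mass $p_l$ for $l\ge l_0$, and one point carrying the remaining mass. A hypothesis of *type $l$* is the union of a member of $\mathcal A_{m_l/d}$ in each $X_i$ and a member of $\mathcal A_{p_lm_l}$ in $Z_l$. Let $H$ contain the hypotheses of all types.

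Suppose that $d+1$ points are shattered. Call one of them *lower* if another lies to its right in the same copy. For a lower point $y$, let $h_y$ contain all the points except $y$.

If some point lies in $Z_l$, then a hypothesis containing all the points has type $l$. The points thus occupy at most $d$ copies, and there is a lower point $y$. The hypothesis $h_y$ meets $Z_l$, so it too has type $l$. This contradicts Lemma 7.i with $M'=M$.

Otherwise the points occupy at most $d-1$ copies, and there are two lower points $y,y'$. Name them so that the type of $h_y$ is at most that of $h_{y'}$. Let $z$ be the rightmost point in the copy of $y$. Then $h_{y'}$ contains $y$ and $z$, while $h_y$ contains $z$ but not $y$. This again contradicts Lemma 7.i. Hence $d_{VC}(H)\le d$.

Finally, let $m_{l-1}<m\le m_l$. Lemma 7.ii, applied in the $d$ copies used by type $l$, gives

$$m_l\,\epsilon_H^{av}(m)\ge(d-1)\ln(m_l/d)+\ln(p_lm_l)-C_3d\ge d\sqrt l-g(m_{l-1})+d.$$

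For large $l$ the right side lies between $0$ and $d\sqrt l$, since $g\to\infty$. As $m/m_l\ge1-1/\sqrt l$,

$$m\,\epsilon_H^{av}(m)\ge d\sqrt l-g(m_{l-1})\ge d\ln m-g(m).\quad\Box$$

## 4 Discussion and conclusions

Estimate (1) uses the shells of one enlarged sample. Theorem 2 also uses the relations between shells at different sample sizes, and this has three consequences. (i) At a fixed accuracy, the polynomial factor $m^{d+1/2}$ obtained from (1) becomes $m^d$ for every $\epsilon$, and $m^{d-1}$ for almost every $\epsilon$. (ii) The bound $d\ln(m/d)+O(d)$ on $me_m$ holds, at any fixed confidence, for all $m$ together. (iii) Although the worst task for each $m$ has learning curve $(d\ln m+O(1))/m$, every fixed task falls below $(d\ln m-2\ln\ln m)/m$ infinitely often, and the constant 2 cannot be increased.

For the learning curve these gains concern the second-order term, since (8) shows that the leading term cannot be improved in general. For special spaces the localized bounds of [5, 18] can be of smaller order.

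Unlike (1), Theorem 2 requires finite VC-dimension. Its constants have not been optimized, and $\kappa$ comes from a separation argument rather than a construction. We do not know whether the kernel in (4) can be restricted to $u\ge\epsilon$, as it is in the union bound for a finite space.
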